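# A short proof of the sign rule for the voltage concentration matrix of a linearized radial grid

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bolognani, Bof, Michelotti, Muraro, and Schenato showed that the lines of a radial distribution network can be read from the signs of a pseudoinverse of the covariance matrix of the voltage magnitudes. The setting is a linearized grid model with a common impedance angle and uncorrelated injections of positive variance. We give a shorter proof in the same setting, slack bus included. One matrix identity yields the existence, the uniqueness, and the value of the pseudoinverse, and a two-coloring of the tree yields all its signs. No Laplacian is inverted, and no entry is evaluated. The proof also corrects one case of the published statement: the entry between two distinct neighbors of the slack bus is zero rather than positive.

## I. INTRODUCTION

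Monitoring and control schemes for power distribution networks need to know which buses are joined by a line. This information is often missing or outdated, whereas voltage magnitudes are recorded by ordinary meters. Many methods have therefore been developed to infer the topology from voltage data (see [1] for a survey).

An early result of this kind is the sign rule of Bolognani *et al.* [2, Proposition 7]. It concerns a linearized radial grid whose lines have a common impedance angle and whose injections are uncorrelated, with positive variance. The rule states that a suitable pseudoinverse $K$ of the voltage covariance is positive on the diagonal, negative between neighbors, positive between buses two hops apart, and zero elsewhere. We know of two routes to it.

- **Through the Green matrix.** In [2], the covariance is expressed through a generalized inverse of the grid Laplacian. Existence, uniqueness, and symmetry of $K$ are proved in turn. A formula for $K$ is then verified, expanded over neighborhoods, and examined in four cases.

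- **Through the reduced Laplacian.** The shortest earlier argument known to us is that of Deka *et al.* [3, Theorems 1 and 6], which also underlies [4], [5]. The slack bus is deleted, and the nonsingularity of the remaining Laplacian block is used to write down and invert the covariance. The off-diagonal entries of the inverse are then computed and inspected by cases. A further step is needed to reach $K$, whose slack row identifies the lines that leave the substation.

Both routes first solve the network equations for the voltages, and later undo this by inverting the covariance. We leave the equations unsolved. They already say that a sparse matrix turns the voltages into uncorrelated variables, and this determines $K$, slack row included. We then color the tree with two signs, after which all the terms that make up an entry of $K$ have the same sign. Beyond matrix arithmetic, we use only that a tree is two-colorable and that square matrices whose product is the identity are invertible.

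The statement in [2] needs one correction. The entry between two distinct neighbors of the slack bus vanishes, so the rule holds as printed only when the slack bus has a single neighbor. We determine every sign on every tree, and thus obtain the printed rule in all the cases in which it is true. The identification algorithm of [2] is not affected.

The formula for $K$ is due to [2], and the devices we use are classical. Expressing an inverse covariance through a decorrelating matrix is standard (see [6] for networks with conservation laws). Adding a multiple of the all-ones matrix is a familiar way to handle Laplacian pseudoinverses [7], and here it replaces the bordered matrix of [2]. The coloring is the one that relates the Laplacian and the signless Laplacian of a bipartite graph [8]. Signs governed by the parity of tree distance also occur in [9], for a different class of matrices. Our contribution is the proof obtained by combining these devices, together with the correction.

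Sections II and III fix the notation and the model. Section IV contains the proof and its consequence for identification. Section V works out an example.

## II. MATHEMATICAL PRELIMINARIES AND NOTATION

Let $\mathcal G$ be a tree on the nodes $\mathcal V=\{0,\dots,n-1\}$, with $n\ge2$. We write $h\sim k$ for adjacent nodes, and $d(h,k)$ for the number of edges on the path from $h$ to $k$. The all-ones vector is $\mathbf 1$, and the $v$-th coordinate vector is $\mathbf 1_v$.

Given positive edge weights, the Laplacian $L$ is the symmetric matrix with $L\mathbf 1=0$ whose off-diagonal entry $L_{hk}$ is minus the edge weight if $h\sim k$, and zero otherwise. Its diagonal is positive, so $L_{hk}\ne0$ exactly when $d(h,k)\le1$.

For a diagonal matrix $\Sigma$, we denote by $\Sigma^\dagger$ the matrix obtained by inverting its nonzero entries.

## III. GRID MODEL

We adopt the model of [2]. Nodes are buses and edges are lines. Node $0$ is the slack bus, held at the voltage $U_N>0$ and taken as the phase reference. Every other node $v$ injects a complex power $p_v+jq_v$.

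*Assumption 1:* The line impedances $z_e$ are nonzero and have a common argument $\theta$.

Let $L$ be the Laplacian with weights $1/|z_e|$. If $u$ is the vector of voltage phasors, the injected currents are $e^{-j\theta}Lu$, and the power flow equations read

$$
\bar u_v\,(Lu)_v=e^{j\theta}(p_v-jq_v),\qquad v\neq0 .
$$

Put $u=U_N\mathbf 1+\delta$. To first order in $\delta$, the left side is $U_N(L\delta)_v$, and the deviation of the voltage magnitudes from $U_N$ is $x=\Re(\delta)$. Taking real parts gives the linearized model

$$
x_0=0,\qquad U_N(Lx)_v=w_v\quad(v\ne0), \tag{1}
$$

where $w_v=p_v\cos\theta+q_v\sin\theta$. Our results, like the sign rule of [2], are exact statements about this linear model.

In [2] the model appears in the solved form $x=Xw/U_N$, where the Green matrix $X$ satisfies $LX=I-\mathbf 1_0\mathbf 1^T$ and $\mathbf 1_0^TX=0$. These two relations give (1) immediately. We make no use of $X$.

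## IV. IDENTIFICATION ALGORITHM

We now let the injections be random.

*Assumption 2:* The variables $w_v$, $v\neq0$, are pairwise uncorrelated and have finite variances $\sigma_v^2>0$.

Let $\Sigma=\operatorname{diag}(0,\sigma_1^2,\dots,\sigma_{n-1}^2)$, and let $\Lambda$ be the covariance matrix of $x$. Since $x_0=0$, we have $\mathbf 1_0^T\Lambda=0$, so $\Lambda$ is singular. The concentration matrix of [2] is defined as the solution $H\in\mathbb R^{n\times n}$ of

$$
H\Lambda=I-\mathbf 1_0\mathbf 1^T,\qquad H\mathbf 1=0. \tag{2}
$$

Assumption 2 asks no more than [2] uses. The covariance of $w$ is taken to be diagonal there as well, and (2) is not solvable without positivity. Indeed, if $\sigma_v=0$ for some $v\ne0$, then $\Lambda$ annihilates the independent vectors $\mathbf 1_0$ and $L\mathbf 1_v$, whereas $I-\mathbf 1_0\mathbf 1^T$ has rank $n-1$.

**Lemma 3:** Under model (1) and Assumption 2, equations (2) have exactly one solution, namely the symmetric positive semidefinite matrix

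$$
K=U_N^2\,L\Sigma^\dagger L. \tag{3}
$$

*Proof:* Let $M$ be the $n\times n$ matrix whose row $0$ is $\mathbf 1_0^T$ and whose row $v\ne0$ is $(U_N/\sigma_v)\mathbf 1_v^TL$. Then $M\mathbf 1=\mathbf 1_0$. By (1), the entries of $Mx$ are $0$ and the uncorrelated unit-variance variables $w_v/\sigma_v$. Hence

$$
M(\Lambda+\mathbf 1\mathbf 1^T)M^T=(I-\mathbf 1_0\mathbf 1_0^T)+\mathbf 1_0\mathbf 1_0^T=I .
$$

The three factors are square, so they are invertible, and

$$
(\Lambda+\mathbf 1\mathbf 1^T)^{-1}=M^TM=K+\mathbf 1_0\mathbf 1_0^T. \tag{4}
$$

Every $H$ with $H\mathbf 1=0$, and $K$ is one such matrix, satisfies

$$
(H+\mathbf 1_0\mathbf 1_0^T)(\Lambda+\mathbf 1\mathbf 1^T)=H\Lambda+\mathbf 1_0\mathbf 1^T .
$$

Such an $H$ solves (2) exactly when this product is $I$. By (4), this means $H=K$. ∎

The term $\mathbf 1\mathbf 1^T$ is the covariance that an independent unit-variance fluctuation of the slack voltage would add in the linear model. With it, each of the $n$ nodes has its own source of noise, and no node has to be deleted.

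We come to the sign rule. Since [2, Proposition 7] is stated for the matrix (3), we allow any nonnegative diagonal $\Sigma$ in the first part.

**Proposition 4:** Let $\mathcal G$ be a tree, and let $K$ be given by (3), with $\Sigma$ diagonal and nonnegative. For all $h,k\in\mathcal V$,

$$
\operatorname{sign}K_{hk}=
\begin{cases}
(-1)^{d(h,k)}&\text{if some } v \text{ with }\Sigma_{vv}>0\text{ is within distance 1 of both }h\text{ and }k,\\
0&\text{otherwise.}
\end{cases} \tag{5}
$$

In particular, under model (1) and Assumption 2, the concentration matrix satisfies

$$
K_{hk}\;
\begin{cases}
>0&\text{if }h=k,\\
<0&\text{if }h\sim k,\\
>0&\text{if }h\neq k\text{ and }h\sim\ell\sim k\text{ for some }\ell\ne0,\\
=0&\text{otherwise.}
\end{cases} \tag{6}
$$

*Proof:* Color the nodes with $\varepsilon_v=(-1)^{d(0,v)}$. The color changes across every edge, so $\varepsilon_h\varepsilon_k=(-1)^{d(h,k)}$ and $L_{hv}=\varepsilon_h\varepsilon_v|L_{hv}|$. Since $\varepsilon_v^2=1$,

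$$
K_{hk}=(-1)^{d(h,k)}\,U_N^2\sum_{v\in\mathcal V}|L_{hv}|\,\Sigma^\dagger_{vv}\,|L_{vk}| .
$$

Every summand is nonnegative, and it is positive exactly when $v$ is as in (5). This proves (5).

Under Assumption 2, the condition $\Sigma_{vv}>0$ means $v\ne0$. If $d(h,k)\le1$, some edge contains both $h$ and $k$, and one of its ends is such a $v$. If $d(h,k)\ge2$, then $v$ must be a common neighbor of $h$ and $k$. Thus (5) reads as (6). ∎

Table (6) is that of [2, Proposition 7], except for the condition $\ell\ne0$. The two agree when the slack bus has a single neighbor. Otherwise the condition is necessary, because two distinct neighbors of node $0$ have no other common neighbor, and their entry is zero.

*Remark 5:* Deka *et al.* extended the sign test, for buses other than the slack bus, to grids without triangles [3, Corollary 1]. The parity argument covers connected simple graphs of this kind too, with $d$ the shortest-path distance. Lemma 3 does not use the tree structure. A nonzero term $L_{hv}\Sigma^\dagger_{vv}L_{vk}$ has sign $(-1)^{d(h,v)+d(v,k)}$. Moreover, $d(h,v)+d(v,k)+d(k,h)\le4$ is the length of a closed walk, which cannot be $1$ or $3$. The term therefore has sign $(-1)^{d(h,k)}$, and (5) and (6) follow as before.

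The sign rule justifies the following procedure from [2].

**Algorithm**

1. Estimate the covariance matrix of the voltage magnitudes.
2. Solve (2), with the estimate in place of $\Lambda$.
3. Use the off-diagonal entries of the solution as costs on the complete graph on $\mathcal V$, and return a spanning tree of minimum cost.

**Corollary 6:** Let $\mathcal G$ be a tree, and let (1) and Assumption 2 hold. If the exact covariance is used in step 1, the algorithm returns $\mathcal G$.

*Proof:* By Lemma 3 and (6), the edges of $\mathcal G$ have negative cost, and all other pairs have nonnegative cost. Any other spanning tree omits an edge of $\mathcal G$, and so costs strictly more. ∎

## V. EXAMPLE

A grid with four buses displays every case of (6), including the correction. Take the path $1\sim0\sim2\sim3$, with $U_N=1$ and with all $|z_e|$ and $\sigma_v$ equal to $1$. Model (1) gives

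$$
x_1=w_1,\qquad x_2=w_2+w_3,\qquad x_3=w_2+2w_3 .
$$

In the node order $0,1,2,3$,

$$
\Lambda=\begin{bmatrix}0&0&0&0\\0&1&0&0\\0&0&2&3\\0&0&3&5\end{bmatrix},
\qquad
K=\begin{bmatrix}2&-1&-2&1\\-1&1&0&0\\-2&0&5&-3\\1&0&-3&2\end{bmatrix},
$$

and (2) can be checked by multiplication. The negative entries mark the three lines. Nodes $1$ and $3$ are three hops apart, and $K_{13}=0$. Nodes $0$ and $3$ are two hops apart through node $2$, and $K_{03}>0$. Nodes $1$ and $2$ are two hops apart through the slack bus, and $K_{12}=0$, whereas the statement printed in [2] predicts a positive value.

## VI. CONCLUSIONS

For a linearized radial grid with a common impedance angle and uncorrelated injections of positive variance, the sign rule follows from two observations. The network equations decorrelate the voltages, which determines the concentration matrix. A two-coloring of the tree then rules out cancellation in its entries. The argument needs neither the Green matrix nor an expression for the covariance, and it exposes the exceptional zeros between neighbors of the slack bus. Finite samples, measurement noise, and the nonlinear power flow equations lie outside the sign rule and are not treated here.

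## REFERENCES

[1] D. Deka, V. Kekatos, and G. Cavraro, "Learning distribution grid topologies: A tutorial," arXiv:2206.10837, 2022.

[2] S. Bolognani, N. Bof, D. Michelotti, R. Muraro, and L. Schenato, "Identification of power distribution network topology via voltage correlation analysis," in *Proc. 52nd IEEE Conference on Decision and Control*, 2013.

[3] D. Deka, S. Talukdar, M. Chertkov, and M. Salapaka, "Topology estimation in bulk power grids: Guarantees on exact recovery," arXiv:1707.01596, 2017.

[4] D. Deka, S. Talukdar, M. Chertkov, and M. Salapaka, "Graphical models in meshed distribution grids: Topology estimation, change detection and limitations," arXiv:1905.06550, 2019.

[5] D. Deka, H. Doddi, S. Misra, and M. Salapaka, "Tractable learning in under-excited power grids," arXiv:2005.01818, 2020.

[6] A. Rayas, R. Anguluri, and G. Dasarathy, "Learning the structure of large networked systems obeying conservation laws," arXiv:2206.07083, 2022.

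[7] A. Ghosh, S. Boyd, and A. Saberi, "Minimizing effective resistance of a graph," *SIAM Review*, vol. 50, no. 1, pp. 37–66, 2008.

[8] R. Grone, R. Merris, and V. S. Sunder, "The Laplacian spectrum of a graph," *SIAM Journal on Matrix Analysis and Applications*, vol. 11, no. 2, pp. 218–238, 1990.

[9] S. Roy and M. Xue, "Sign patterns of inverse doubly-nonnegative matrices," arXiv:1903.04141, 2019.
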